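# Alone in the Multiverse: Independence of Clones under Parallel Universe Tiebreaking Characterizes River among Locking Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranked Pairs and River read the edges of the margin graph from strongest to weakest. Both lock an edge into an undefeated alternative exactly when it closes no cycle. They differ only on edges into alternatives that are already defeated. We call a method a *locking rule* if it treats the first kind of edge in this way and decides on the second kind by an arbitrary function of the sequence of edges read so far. Under Parallel Universe Tiebreaking (PUT), River is known to be computable in polynomial time, while Ranked Pairs is NP-hard and violates independence of clones.

Our main result is a dichotomy for all locking rules. If a locking rule agrees with River on elections without tied margins, then its PUT version equals River with PUT, which we show to be independent of clones. For every other locking rule, the PUT version violates independence of clones and is NP-hard to compute. Allowing River to lock one additional edge is enough to cause both failures.

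Coalitional manipulation splits along the same line. It is polynomial for River with PUT, even with weighted voters, and NP-hard on the other side, even for one manipulator. The positive results rest on an algorithm that finds all possible River winners when each margin is only known to lie in an interval. We also show that deciding whether an edge belongs to some River diagram is NP-complete. Hence the exact semi-River diagram conjectured by Malanowski cannot be computed in polynomial time unless P = NP.

# 1 Introduction

### Motivation

A voting method should treat all voters equally and all alternatives equally. It should also be *independent of clones*: nominating a near-copy of an alternative should neither help nor harm the other alternatives. Finally, its winners should be efficiently computable.

For methods that process majorities in order of strength, ties put these demands under strain. A fixed way of ordering equal margins typically favors some voter or some alternative. *Parallel Universe Tiebreaking* (PUT) avoids this by electing everyone who wins under at least one order. But there can be exponentially many orders, and cloning an alternative creates new ties and therefore new orders.

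### From Ranked Pairs to River

Tideman [Tid87] introduced independence of clones together with Ranked Pairs, whose ties he resolved by PUT. Zavist and Tideman [ZT89] showed that this rule violates the axiom, and repaired it by letting one voter break the ties. Anonymity can be restored by taking the union over all voters, which gives a different rule that consults individual ballots [HP23, Ber+25]. Brill and Fischer [BF12] found a second defect: determining the PUT winners of Ranked Pairs is NP-complete. Manipulating Ranked Pairs is NP-hard as well [Xia+09].

River was proposed by Heitzig in 2004 and analyzed by Döring, Brill and Heitzig [DBH26]. It adds a *branching condition* to Ranked Pairs: no alternative may receive a second locked edge. They report independence of clones, monotonicity and independence of Pareto-dominated alternatives, working without ties or with a suitable fixed tiebreaker. As Ranked Pairs shows, independence properties of this kind need not survive PUT.

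Malanowski [Mal25] proved that River with PUT is in P. His algorithm builds a *semi-River diagram* containing all River diagrams and runs a directed version of Prim's algorithm on it. Döring, Malanowski and Neubert [DMN26] obtained all winners from one pass over the edges.

### The Goal of This Work

The thesis [Mal25] closes with several questions, of which we address three.

1. Why does the branching condition separate an easy problem from a hard one?
2. Which properties of River hold under PUT?
3. Can the semi-River process be adjusted to keep exactly the edges that occur in some River diagram?

For the first question, we consider all ways of weakening the branching condition that depend only on the sequence of edges read so far. We call the resulting methods locking rules. One might expect the difficulty to grow gradually as more edges are admitted. We prove instead that any weakening which changes the winner of even one election without ties makes PUT NP-hard and destroys independence of clones. River with PUT has neither defect. Thus Tideman's axiom, with his original treatment of ties, selects River among the locking rules. A result in a similar spirit is the characterization of STV among runoff scoring rules by Freeman, Brill and Conitzer [FBC14].

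For the second question, we show that River with PUT is also monotonic, independent of Pareto-dominated alternatives, and resolvable by one additional ballot. For the third, we show that no polynomial-time adjustment exists unless P = NP.

We use two earlier ideas. Our algorithm simplifies the diagrams of [Mal25, DMN26] and extends them, together with the directed Prim argument, to interval-valued margins. Our reduction adapts the four-cycle variable gadget of [BF12]. The new difficulty in the reduction is that the rule is unknown: after departing from River once, it may behave in any way.

# 2 Preliminaries

## 2.1 Elections and Axioms

A profile $\mathbf P$ is a nonempty list of linear orders on a set $A$ of $n$ alternatives, drawn from an infinite supply of names. The margin $m(x,y)$ is the number of voters preferring $x$ to $y$ minus the number preferring $y$ to $x$. The *margin graph* has the edge $(x,y)$ whenever $x\ne y$ and $m(x,y)\ge0$. A *descending order* lists these edges by nonincreasing margin. The profile is *uniquely weighted* if the edges have distinct margins; in particular, no margin is zero.

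In a directed graph, $x$ *reaches* $y$ if there is a path from $x$ to $y$, possibly of length zero. A *source* is a vertex without incoming edges.

We write $\mathbf P_{-x}$ for the profile with $x$ deleted. A *clone set* is a set $C\subsetneq A$ of at least two alternatives that appear consecutively on every ballot. A social choice function $F$ is

- *independent of clones* if, for every clone set $C$ and $c\in C$, we have $F(\mathbf P)\setminus C=F(\mathbf P_{-c})\setminus C$, and $F(\mathbf P)$ meets $C$ exactly when $F(\mathbf P_{-c})$ does;
- *independent of Pareto-dominated alternatives* (IPDA) if $F(\mathbf P)=F(\mathbf P_{-x})$ whenever some $y$ is above $x$ on every ballot;
- *monotonic* if raising a winner on a ballot, with no other change, keeps it a winner;
- *resolvable* if every winner can be made the unique winner by adding one ballot.

In *coalitional manipulation* we are given a profile, an alternative $w$ and some additional voters. We ask whether these voters can cast ballots that make $w$ win. In the weighted version, each voter has a positive integer weight, written in binary, and counts that many times.

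We construct profiles with the following standard form of McGarvey's construction [McG53, Bac+19]. A *star forest* is a vertex-disjoint union of stars, each directed entirely towards or entirely away from its center.

**Lemma 2.1.1.** For every star forest on $A$, there are two ballots that give margin $2$ to its edges and margin $0$ to all nonadjacent pairs.

*Proof.* Treat each star and each remaining alternative as a block. The two ballots list the blocks in opposite orders, and the leaves within each block in opposite orders. Both put the center above the leaves of an out-star and below the leaves of an in-star. ∎

Adding such pairs of ballots realizes any margin graph with even margins, using an even number of voters.

## 2.2 Definition of Locking Rules

**Definition 2.2.1.** A *locking rule* $L$ reads a list of distinct edges and maintains a *diagram* on $A$, initially without edges. Each edge $(x,y)$ is either *locked*, that is, added to the diagram, or *skipped*.

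- **[L1]** If $y$ is a source of the current diagram, the edge is locked exactly when $y$ does not reach $x$.
- **[L2]** If $y$ is not a source, the decision is made by the *policy* of $L$. This is an arbitrary function of the list read so far, including $(x,y)$.

The policy need not be computable, treat names symmetrically, or keep the diagram acyclic. It does not see the numerical margins, the unread edges or the set $A$.

River, written $\mathrm{RV}$, is the locking rule whose policy always skips. Ranked Pairs locks whenever no cycle arises. Other examples allow in-degree at most $k$, or allow one additional edge in the whole diagram.

**Lemma 2.2.2.** At every step of a locking rule, every alternative is reached by a source, and no edge read so far joins two current sources.

*Proof.* The set of sources changes only when an edge $(x,y)$ into a source $y$ is locked. Then $x$ is reached by a source other than $y$, which now reaches everything that $y$ reached. This proves the first statement. An edge between two sources is always locked by [L1], and its head never becomes a source again. This proves the second. ∎

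After reading a descending order $o$, there is therefore exactly one source, the winner $L(o)$. We define
$$L\text{-PUT}(\mathbf P)=\{L(o)\mid o\text{ is a descending order for }\mathbf P\}.$$

**Corollary 2.2.3.** An alternative $w$ is in $L\text{-PUT}(\mathbf P)$ if and only if it is a source after $L$ reads some descending order of the edges of positive margin.

*Proof.* A winner is a source throughout its run. Conversely, suppose $w$ is a source after the positive edges. By Lemma 2.2.2, every other source $s$ has $m(w,s)=0$. Read these edges $(w,s)$ next. All are locked, so $w$ is the only source and remains so. ∎

Call a list *oriented* if it contains at most one edge on each pair of alternatives.

**Remark 2.2.4.** Ranked Pairs and River certify their winner: every defeat of the winner is answered by a path in an acyclic diagram that is at least as strong. Any procedure that decides from the list read so far and always gives such a certificate for its sources must obey [L1] on oriented lists. Acyclicity forces it to skip when $y$ reaches $x$. If it skipped otherwise, we could complete the list with weaker edges, letting $y$ beat everyone it has not yet met. Then $y$ would end as a source with an unanswered defeat.

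# 3 Results

### Overview

A *fork* in a diagram is a triple $(a,b,c)$ in which $a$ and $b$ are distinct sources that both reach $c$. A locking rule is *forking* if some oriented list produces a diagram with a fork, and *fork-free* otherwise. River is fork-free because its diagrams are forests. Any rule that locks both edges of the list $(a,c),(b,c)$ is forking. This includes Ranked Pairs, River with in-degree bound $k\ge2$, and River with one additional edge.

**Main Theorem.** For a locking rule $L$, the following are equivalent.

1. $L$ is fork-free.
2. $L$ elects the River winner on every uniquely weighted profile.
3. $L\text{-PUT}=\mathrm{RV}\text{-PUT}$.
4. $L\text{-PUT}$ is independent of clones.

If these conditions hold, winner determination and weighted coalitional manipulation for $L\text{-PUT}$ are in P. If they fail, winner determination for $L\text{-PUT}$ is NP-hard. In that case, manipulating $L$ is also NP-hard for every fixed number $K\ge1$ of unweighted manipulators, however ties are broken.

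Section 3.1 proves the equivalence of the first three conditions. Section 3.2 gives the algorithm for River, and Section 3.3 derives the axioms from it. Section 3.4 treats forking rules, and Section 3.5 combines the results.

## 3.1 Fork-Free Rules

In a diagram without a fork, each alternative $v$ is reached by exactly one source $\rho(v)$. If there is no fork before or after reading $(x,y)$, then this step changes $\rho$ as follows:
$$\text{every value }y\text{ of }\rho\text{ is replaced by }\rho(x).\tag{1}$$
Indeed, if $y$ is not a source, then no value equals $y$ and the sources stay the same. If $\rho(x)=y$, the edge is skipped. Otherwise the edge is locked, and $\rho(x)$ takes over everything that $y$ reached.

**Lemma 3.1.1.** If $L$ is fork-free, then $L\text{-PUT}=\mathrm{RV}\text{-PUT}$. If $L$ is forking, then it disagrees with River on some uniquely weighted profile.

*Proof.* Rule (1) does not mention the policy. Hence a fork-free rule has the same sources as River after every oriented list. The positive edges of a profile form an oriented list, so Corollary 2.2.3 gives the first statement.

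Now suppose $L$ has a fork $(a,b,c)$ after an oriented list. In River's diagram for that list, only one source reaches $c$. By symmetry, assume it is not $a$. Append $(c,z)$ and $(z,a)$ for a new alternative $z$. The rule $L$ skips $(z,a)$, so $a$ remains a source. Under River, either $a$ was already defeated or $(z,a)$ is locked.

Append one edge for each remaining pair, directed away from $a$ whenever $a$ is involved. Realize the list with strictly decreasing positive even margins. On this profile $L$ elects $a$ and River does not. ∎

## 3.2 River with Interval Margins

In Sections 3.2 and 3.3, River reads the set $Q$ of all ordered pairs of distinct alternatives. For an election this changes nothing. After the nonnegative pairs, one source reaches everything, and all later pairs are skipped.

Let $\ell\le u$ be rational-valued functions on $Q$. A *realization* consists of weights $\mu$ with $\ell\le\mu\le u$ and an order of $Q$ by nonincreasing $\mu$. A *possible winner* is the River winner of some realization. For $\ell=u=m$, the possible winners are the PUT winners.

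### The Sweep

**Definition 3.2.1.** The *sweep* starts with $S=A$ and a graph $G$ on $A$ without edges. For each value $t$ of $\ell$ or $u$, in decreasing order, it performs round $t$:

1. Add to $G$ every pair $(x,y)$ with $u(x,y)=t$ and $y\in S$.
2. Remove from $S$ every $y$ for which there is an $x$ with $\ell(x,y)=t$ that $y$ does not reach in $G$.

The alternatives left in $S$ are the *survivors*.

Let $d(y)$ be the round in which $y$ is removed, with $d(y)=-\infty$ for survivors. The final graph is
$$G=\{(x,y)\mid u(x,y)\ge d(y)\}.\tag{2}$$
After round $t$, the graph is $G_t=\{e\in G\mid u(e)\ge t\}$. By step 2,
$$\ell(x,y)>d(y)\quad\Longrightarrow\quad y\text{ reaches }x\text{ in }G_{\ell(x,y)}.\tag{3}$$

**Lemma 3.2.2.** Every possible winner is a survivor.

*Proof.* Fix a realization. For each removed $y$, choose a *witness* $(x,y)$ such that $\ell(x,y)=d(y)$ and $y$ does not reach $x$ in $G_{d(y)}$.

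Suppose all edges locked before this witness lie in $G$. Each such edge $e$ has $u(e)\ge\mu(e)\ge\mu(x,y)\ge d(y)$, so it lies in $G_{d(y)}$. The witness therefore closes no cycle, and $y$ is not a source once the witness has been read.

We show by induction along the order that all locked edges lie in $G$. If $(z,y)\notin G$, then $\mu(z,y)\le u(z,y)<d(y)$. The witness of $y$ was thus read earlier, so $y$ is not a source and River skips $(z,y)$.

The argument about witnesses now applies to every removed alternative, so none of them wins. ∎

### A Ranking for Each Survivor

Let $w$ be a survivor. By (3), it reaches every alternative in $G$. Following [Mal25], we run the directed Prim algorithm from $v_1=w$. Given $v_1,\dots,v_{h-1}$, choose an edge of $G$ leaving this set with maximum $u$. Call its head $v_h$ and its $u$-value $k_h$. Put $k_1=-\infty$. By (2), $k_h\ge d(v_h)$ for all $h$.

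We call $v_1,\dots,v_n$ the *Prim ranking*. A pair $(v_g,v_h)$ is *forward* if $g<h$ and *backward* otherwise. An order of $Q$ *follows* the ranking if

- the forward pairs appear in order of nonincreasing $u$, and
- each backward pair $e$ appears after every forward pair $f$ with $u(f)\ge\ell(e)$.

**Lemma 3.2.3.** River elects $w$ on every order that follows the Prim ranking.

*Proof.* Let $h\ge2$. A forward pair into $v_h$ with $u$-value at least $k_h$ lies in $G$ by (2). It was a candidate when $v_h$ was chosen, so its value equals $k_h$. Consequently, the first forward pair $e_h$ into $v_h$ in the given order lies in $G$ and has $u(e_h)=k_h$. The edges $e_2,\dots,e_n$ form a tree $T$ rooted at $w$.

**Claim.** Let $i<j$ and $t=\ell(v_j,v_i)>k_i$. Then $T$ contains a path from $v_i$ to $v_j$ whose edges have $u$-value at least $t$.

To prove the claim, note that $G_t$ contains a path from $v_i$ to $v_j$ by (3). For each $h$ with $i<h\le j$, this path leaves $\{v_1,\dots,v_{h-1}\}$, so $k_h\ge t$. If the tail of $e_h$ had index below $i$, then $e_h$ would have been a candidate when $v_i$ was chosen. This would give $k_h\le k_i<t$, a contradiction. Hence the tail has index at least $i$. Following parents in $T$ from $v_j$ therefore leads to $v_i$ along edges of value at least $t$, as claimed.

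We now show by induction along the order that River locks exactly $T$.

- An edge of $T$ is locked, since only other edges of $T$ have been locked before it.
- Any other forward pair into $v_h$ comes after $e_h$ and is skipped.
- A backward pair $(v_j,v_i)$ with $\ell(v_j,v_i)\le k_i$ comes after $e_i$ and is skipped.
- Any other backward pair comes after the path given by the claim. It would close a cycle and is skipped.

So the winner is the root $w$. ∎

**Theorem 3.2.4.** The possible River winners for $\ell\le u$ are exactly the survivors, and they can be found with $O(n^3)$ operations. Each survivor wins a realization with $\mu=u$ on the forward pairs and $\mu=\ell$ on the backward pairs of its Prim ranking.

*Proof.* Sort by this $\mu$, putting forward pairs first within ties. This order follows the ranking, so Lemmas 3.2.2 and 3.2.3 give the characterization.

For the runtime, maintain the set reached by each $y$. When a new edge leaves this set, resume a graph search from its head. Each combination of an alternative and an edge is handled a constant number of times. ∎

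If $\ell(x,y)=-u(y,x)$ for all pairs, these weights satisfy $\mu(x,y)=-\mu(y,x)$. Requiring this antisymmetry then loses no possible winner.

### Coalitional Manipulation

A coalition cannot change margins independently of one another. It can, however, produce the realization in Theorem 3.2.4, because that realization comes from a ranking. Polynomial manipulation algorithms were known for Schulze's rule [Gas+13, MK18].

**Theorem 3.2.5.** Weighted coalitional manipulation of River is in P for each of the following goals:

1. $w$ is a PUT winner;
2. $w$ is the unique PUT winner;
3. $w$ wins when ties are broken by a given priority order on $Q$.

Whenever the goal can be achieved, it can be achieved with identical ballots.

*Proof.* Let $m$ be the margins of the other voters and $K\ge1$ the total weight of the coalition. Any manipulation yields integer margins $m'$ with $|m'-m|\le K$. For each goal we choose intervals such that $w$ survives exactly when the goal is achievable. If $w$ survives, the whole coalition submits its Prim ranking.

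For goal 1, take $\ell=m-K$ and $u=m+K$, and apply Theorem 3.2.4.

For goal 2, take $\ell=m-K+\frac14$ and $u=m+K-\frac14$. If $w$ survives, the ballots produce margins $u+\frac14$ on forward pairs and $\ell-\frac14$ on backward pairs. Every descending order follows the ranking, so $w$ wins uniquely. Conversely, suppose $w$ wins uniquely for some $m'$. Move each value of $m'$ into its interval, changing it by at most $\frac14$. This preserves strict inequalities between integers. Any descending order for the new weights is thus descending for $m'$ and elects $w$. Hence $w$ survives.

For goal 3, choose distinct numbers $\delta(e)\in[0,1)$ that decrease along the priority order. Take $\ell=m-K+\delta$ and $u=m+K+\delta$. River reads the pairs by decreasing $m'+\delta$, and these values are distinct. Theorem 3.2.4 again gives both directions. ∎

## 3.3 Axioms of River with PUT

Here we use the sweep with $\ell=u=m$, whose survivors are $\mathrm{RV}\text{-PUT}(\mathbf P)$. When comparing two sweeps, we run both through the union of their rounds. The additional rounds do nothing.

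**Theorem 3.3.1.** $\mathrm{RV}\text{-PUT}$ is independent of clones.

*Proof.* Let $C$ be a clone set. Contract it to a single alternative $*$, and let $\pi$ be the contraction map. We have $m(x,y)=m(\pi x,\pi y)$ unless both $x$ and $y$ are clones. Write $S^*,G^*$ for the state of the sweep on the contracted profile. We show that the following hold between rounds.

- **(I)** $S^*=\pi(S)$.
- **(II)** If $C\cap S\neq\emptyset$, then every clone is reached in $G$ from a member of $C\cap S$.

Both hold initially. Suppose they held up to the start of round $t$, and consider the graphs after step 1 of that round.

By (I), each edge of $G$ outside $C\times C$ maps to an edge of $G^*$. Conversely, take an edge of $G^*$. If its head is not $*$, all its preimages are edges of $G$. If it is $(z,*)$, then $G$ has an edge from $z$ to every clone that was in $S$ when $(z,*)$ was added. By (I) and (II) at that time, $z$ reaches every clone. It follows that, for $x,y$ not both in $C$,
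$$y\text{ reaches }x\text{ in }G\quad\Longleftrightarrow\quad\pi y\text{ reaches }\pi x\text{ in }G^*.\tag{4}$$

By (4), step 2 removes the same alternatives outside $C$ in both sweeps. If it removes $*$, it also removes all remaining clones. The invariants thus hold in this case, and also if $*$ was removed earlier.

It remains to consider the case in which $*$ stays in $S^*$. Let $R=C\cap S$ before step 2. By (4), no member of $R$ is removed on account of an alternative outside $C$. Call $r\in R$ *maximal* if it reaches every member of $R$ that reaches it.

A maximal $r$ is not removed. Indeed, let $x\in C$ have $m(x,r)=t$, so that $(x,r)\in G$. By (II), some $r'\in R$ reaches $x$, and hence $r$. By maximality, $r$ reaches $r'$, and hence $x$.

Every member of $R$ is reached by a maximal member. So some clone stays in $S$, and the clones that stay reach all of $C$. This proves (I) and (II).

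By (I), the winners of the contracted profile are $\pi(\mathrm{RV}\text{-PUT}(\mathbf P))$. For $c\in C$, the profiles $\mathbf P$ and $\mathbf P_{-c}$ have the same contraction, which proves the theorem. ∎

**Theorem 3.3.2.** $\mathrm{RV}\text{-PUT}$ is resolvable, satisfies IPDA, and is monotonic.

*Proof.* **Resolvability.** A PUT winner is a possible winner for $\ell=m-\frac34$ and $u=m+\frac34$. Apply the proof of Theorem 3.2.5 for goal 2 with $K=1$.

**IPDA.** Let all $N$ voters prefer $y$ to $x$. The pairs of margin $N$ form an acyclic relation, so $x$ is removed in round $N$. The edges of $G$ into $x$ thus come exactly from the alternatives $p$ that Pareto-dominate $x$. Each such $p$ satisfies $m(p,z)\ge m(x,z)$ for all $z\ne p,x$.

Suppose that, before round $t$, the sweeps for $\mathbf P$ and $\mathbf P_{-x}$ removed the same alternatives other than $x$ in the same rounds. After step 1, their graphs then agree outside $x$. A path through $p,x,z$ can be shortened, since $(p,z)$ was added no later than $(x,z)$. So reachability outside $x$ agrees as well.

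The sweeps can now differ only if some $z$ is removed on account of $x$. Then $m(x,z)=t$, and $z$ does not reach $x$. Since $(y,x)\in G$, it does not reach $y$ either. We have $m(y,z)\ge t$, and (3) excludes $m(y,z)>t$. Hence both sweeps remove $z$ on account of $y$. By induction they have the same survivors.

**Monotonicity.** Change the weights one ordered pair at a time. It suffices to show that a winner $w$ of an order stays the winner when a pair $(x,w)$ is moved later or a pair $(w,x)$ is moved earlier. In the first case, the pair was skipped because $w$ reached $x$, and it is still skipped.

For the second case, we use (1). After $(s,y)$ has been read, either $y$ is not a value of $\rho$ or $\rho(s)=y$, and this remains true. Reading a pair again therefore has no effect. So moving $(w,x)$ earlier amounts to inserting an earlier copy.

Let $\rho'$ describe the run with this copy. We claim that $\rho'(v)\in\{\rho(v),w\}$ for all $v$ at all corresponding steps. The copy only changes values to $w$. For a later pair $(s,y)$ with $y\ne w$, the values $w$ stay, and a common value $y$ becomes $\rho'(s)$ in one run and $\rho(s)$ in the other. For a pair $(s,w)$, we have $\rho(s)=w$ because $w$ wins the original run. Then $\rho'(s)=w$ too, and nothing changes. At the end $\rho$ is constantly $w$, and so is $\rho'$. ∎

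## 3.4 Forking Rules

Let $L$ be forking. Fix an oriented list $\sigma$ after which its diagram has a fork $(a,b,c)$. The three alternatives are distinct. By Lemma 2.2.2, $\sigma$ has no edge between $a$ and $b$.

We describe profiles by *layers* of edges. The edges in a layer share a positive even margin, later layers have smaller margins, and all unlisted pairs have margin zero. Each edge of $\sigma$ forms its own layer, and these layers come first. Every descending order therefore begins with $\sigma$ and produces the same fork.

We know nothing about the policy after $\sigma$. Accordingly, every claim below that an edge is locked or skipped follows from [L1] alone.

### Failure of Independence of Clones

**Theorem 3.4.1.** If $L$ is forking, then $L\text{-PUT}$ is not independent of clones.

*Proof.* Add two alternatives $y,z$, and let $\sigma$ be followed by the five layers
$$\{(c,z),(z,b)\},\qquad\{(z,y)\},\qquad\{(y,a)\},\qquad\{(a,z)\},\qquad\{(b,a)\}.$$
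We first show that $a$ loses under every descending order.

1. *The edge $(c,z)$ precedes $(z,b)$.* Then $(c,z)$ is locked, and $(z,b)$ is skipped because the source $b$ reaches $z$. So $b$ is still a source when $(b,a)$ is read. Afterwards $a$ is not a source.
2. *The edge $(z,b)$ precedes $(c,z)$.* Then $(z,b)$ is locked, and $(c,z)$ is skipped because the source $z$ reaches $c$. When $(y,a)$ is read, only $z$ and $y$ reach $y$. So $(y,a)$ is locked.

Now insert a clone $z'$ directly above $z$ on half of the ballots and directly below $z$ on the others. Then $m(z,z')=0$. After $\sigma$, read the positive edges in the order
$$(c,z),(z',b),(c,z'),(z,b);\quad(z,y),(z',y);\quad(y,a);\quad(a,z'),(a,z);\quad(b,a).$$
The edges $(c,z)$ and $(z',b)$ are locked. The edge $(c,z')$ is skipped because $z'$ reaches $c$ through $b$, so $z'$ remains a source. Next, $(z,y)$ is locked. Thus $a$ reaches $y$ through $c$ and $z$, and $(y,a)$ is skipped. The edge $(a,z')$ joins two sources and is locked. Now $a$ reaches $b$, and $(b,a)$ is skipped.

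The decisions on the other three edges do not affect this argument. By Corollary 2.2.3, $a$ is a PUT winner. Deleting the clone $z'$ makes it lose. ∎

### A Satisfiability Gadget for Every Policy

We reduce from Monotone 3-SAT, which is NP-complete [GJ79, problem LO2]. An instance $\varphi$ consists of nonempty clauses of at most three literals, and each clause is entirely positive or entirely negative.

Add an alternative $q$, an alternative $\gamma$ for every clause $\gamma$, and two alternatives $\lambda,\lambda'$ for both literals $\lambda$ of every variable. Write $\bar\lambda$ for the negation of $\lambda$. The gadget has five layers.

| Layer | Edges |
|---|---|
| 1 | $(\bar\lambda,\lambda')$ for every literal $\lambda$ |
| 2 | $(\lambda',\lambda)$ for every literal $\lambda$ |
| 3 | $(c,\bar p)$ and $(q,p)$ for every variable $p$ |
| 4 | $(\lambda,\gamma)$ for every literal $\lambda$ of every clause $\gamma$ |
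| 5 | $(\gamma,a)$ for positive clauses and $(\gamma,q)$ for negative clauses |

The source $a$ must answer the positive clauses, and the source $q$ must answer the negative ones. Each variable can help only one of them. The next lemma does not use $b$, and it allows $a=c$.

**Lemma 3.4.2.** Let $L$ be any locking rule. Suppose that, after an initial list on the old alternatives, $a$ is a source that reaches $c$. Let $L$ then read layers 1 to 5 in turn. Call the run *successful* if afterwards $a$ is a source and $c$ does not reach $q$.

1. If some run is successful, then $\varphi$ is satisfiable.
2. Fix a satisfying assignment. Suppose that, for each variable, the first layer-2 edge enters its true literal, and that, for each clause, the first layer-4 edge starts at a true literal. Then $a$ and $q$ remain sources, and the run is successful.

*Proof.* All edges of layer 1 are locked. The two layer-2 edges of a variable enter sources. The first is locked, and the second is skipped because it would close a four-cycle. Call a literal *selected* if its layer-2 edge is locked. Layer 3 has the following effect on a variable $p$.

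- If $p$ is selected, then $\bar p$ is still a source and $(c,\bar p)$ is locked. It is the only locked edge into $\bar p$, and $c$ reaches both literals.
- If $\bar p$ is selected, then $p$ is still a source and $(q,p)$ is locked. It is the only locked edge into $p$, and $q$ reaches both literals.

In layer 4, the first edge into each clause is locked. So every clause is reached by $c$ or by $q$.

Suppose the run is successful. No edge into $a$ is locked in layer 5. No edge into $q$ is locked either. The first such edge would start at a clause not reached by $q$, hence reached by $c$, and then $c$ would reach $q$. So all of layer 5 is skipped. By [L1], $a$ reaches every positive clause and $q$ reaches every negative clause.

A path from $a$ to a positive clause enters it from one of its literals $p$. If $p$ were not selected, only $p$ and the source $q$ would reach $p$. So $p$ is selected.

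A path from $q$ to a negative clause enters it from one of its literals $\bar p$. If $\bar p$ were not selected, the path would pass through $c$. But no locked edge leads from a new alternative to an old one. So $\bar p$ is selected. The selected literals therefore satisfy $\varphi$, which proves statement 1.

Under the hypotheses of statement 2, the selected literals are the true ones. Through its first edge, each positive clause is reached by $c$, hence by $a$, and each negative clause is reached by $q$. All of layer 5 is skipped. ∎

### Hardness

Under River, $a$ would have no need to keep $q$ undefeated. One fork creates this need.

**Theorem 3.4.3.** Let $L$ be forking and let $K\ge0$ be fixed. From $\varphi$ one can construct, in polynomial time, a profile with the following properties.

1. If $\varphi$ is unsatisfiable, then $a$ loses for all choices of $K$ additional ballots and all descending orders.
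2. If $\varphi$ is satisfiable and $K=0$, then $a$ is a PUT winner.
3. If $\varphi$ is satisfiable and $K\ge1$, then there are $K$ identical additional ballots with which $a$ wins under every descending order.

The number of voters is bounded in terms of $L$ and $K$.

*Proof.* Use $\sigma$, layers 1 to 5, and then the three layers
$$\{(q,b)\},\qquad\{(a,q)\},\qquad\{(b,a)\}.$$
Counting from the last layer upwards, assign consecutive positive multiples of $2K+2$ as margins. After any $K$ additional ballots, every descending order still reads the layers in turn, before all other edges.

Each layer splits into at most three star forests; for layer 4, group the edges by the position of the literal in its clause. The list $\sigma$ depends only on $L$. Lemma 2.1.1 thus gives the profile and the bound on the number of voters.

Suppose $a$ wins. Then $(b,a)$ was skipped, so $a$ reached $b$ at that time. The only edge into $b$ read between $\sigma$ and $(b,a)$ is $(q,b)$, so this edge was locked. When it was read, $b$ was a source and therefore did not reach $q$. Since $b$ reaches $c$, neither did $c$. The run was successful, and $\varphi$ is satisfiable by Lemma 3.4.2. This proves statement 1.

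Now fix a satisfying assignment and an order as in statement 2 of Lemma 3.4.2. After layer 5, the alternatives $a,b,q$ are sources. So $(q,b)$ and $(a,q)$ are locked, $(b,a)$ is skipped, and $a$ remains a source. For $K=0$, Corollary 2.2.3 gives statement 2.

For $K\ge1$, let every manipulator rank the following groups from top to bottom:

- $a$;
- the alternatives $\lambda'$ with $\lambda$ true;
- the true literals;
- the clauses;
- the false literals;
- all remaining alternatives.

In layer 2, edges into true literals gain $K$ and the others lose $K$. In layer 4, edges from true literals gain $K$ and the others lose $K$. Every descending order therefore has the required form, and $a$ is a source after the last layer. Since $a$ is ranked first, all former ties involving $a$ are now victories of $a$. No further edge enters $a$, which proves statement 3. ∎

### The Exact Semi-River Diagram

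The gadget also applies to River itself.

**Theorem 3.4.4.** It is NP-complete to decide whether a given edge belongs to the River diagram for some descending order.

*Proof.* The order is a certificate. For hardness, use layers 1 to 5 with an empty initial list and $a=c$, followed by the layer $\{(q,a)\}$. River locks $(q,a)$ exactly when $a$ is still a source and does not reach $q$. This is the definition of a successful run. By Lemma 3.4.2, such a run exists exactly when $\varphi$ is satisfiable. ∎

Unless P = NP, the adjustment of the semi-River process conjectured in [Mal25, Chapter 4] therefore cannot run in polynomial time.

## 3.5 Proof of the Main Theorem

Lemma 3.1.1 shows that condition 1 implies condition 3, and that condition 2 implies condition 1. Condition 3 implies condition 2 because a uniquely weighted profile has only one descending order. Condition 3 implies condition 4 by Theorem 3.3.1, and condition 4 implies condition 1 by Theorem 3.4.1.

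If the conditions hold, Theorems 3.2.4 and 3.2.5 give the algorithms. If they fail, $L$ is forking, and Theorem 3.4.3 gives both hardness statements. ∎

# 4 Conclusions & Outlook

### Conclusions

The difference between River and Ranked Pairs lies in whether two undefeated alternatives can reach a common alternative in the diagram. A locking rule that never allows this on an oriented list has the PUT winners of River. These winners satisfy independence of clones, IPDA, monotonicity and resolvability, and they are computable in polynomial time. A locking rule that allows it on even one oriented list has both defects of Ranked Pairs with PUT. It is also NP-hard to manipulate, so unless P = NP no locking rule combines tractable PUT winners with NP-hard manipulation of them.

The theorem is restricted to locking rules. Split Cycle and Schulze's rule, for example, are also tractable and independent of clones [HP23]. Some restriction on what the policy sees is necessary. A rule that runs Ranked Pairs on at most ten alternatives and River otherwise differs from River, yet its PUT winners are computable in polynomial time.

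### Future Work

We do not know whether independence of clones still selects River when the policy may read the numerical margins. It would also be useful to know the complexity of computing the probability that an alternative wins River under a uniformly random tiebreak. Finally, Theorem 3.2.4 decides exactly when confidence intervals for the margins determine the River winner, which suggests using it in election audits.
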